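# Critical Speeds of Grid Refinement for the PROX-Regularization of Regular Linear Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Tichatschke (1993) coupled the proximal point method with successive discretization of a semi-infinite program whose solution need not be unique. For grids of width $h_i\asymp i^{-\alpha}$ their theorem needs $\alpha>2$, and later techniques give $\alpha>1/2$ for smooth data. We determine how far $\alpha$ can be lowered for equidistant grids with $\lceil\omega i^\alpha\rceil$ cells. The programs considered are linear, are posed on a compact convex set, have $C^4$ data on an index interval, and satisfy strict complementarity and linear independence conditions. If the irrationality exponents of the active points are at most $\mu$, the critical exponent is $\max\{\frac25,\frac12-\frac1{2\mu}\}$. For polyhedral solution sets it is $\max\{\frac13,\frac12-\frac1{2\mu}\}$. Above these values the iterates converge for every problem of the class. Below them we construct problems for which the iterates diverge from every starting point.

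**Key words.** Proximal point method, semi-infinite programming, discretization, ill-posed problems, Diophantine approximation.

**AMS Subject Classification.** Primary: 90C34; Secondary: 65K05, 11J82.

## 1. Introduction

We study linear semi-infinite programs (SIP)

$$J(u)=(c,u)\to\min,\qquad u\in K_0=\{u\in U:\ s(u,t)\ge0\ \text{ for all } t\in[0,1]\}, \tag{1}$$

where $U\subset\mathbb R^d$ is compact and convex, $s(u,t)=a_0(t)+(a(t),u)$, and $a_0,a$ are of class $C^4$. The optimal value is $J^*$, the solution set is $U^0$, and $\rho$ denotes the distance from a point to a set. Put

$$K^{(n)}=\{u\in U:\ s(u,k/n)\ge0,\ k=0,\dots,n\}.$$

The process of Kaplan and Tichatschke (1993), with exact steps, is

$$u^i=\arg\min\{J(u)+\|u-u^{i-1}\|^2:\ u\in K^{(n_i)}\}. \tag{2}$$

We use the refinement rule

$$n_i=\lceil\omega i^\alpha\rceil,\qquad h_i=1/n_i\qquad(\omega,\alpha>0). \tag{3}$$

The proximal term is meant to make the whole sequence converge when $U^0$ contains more than one point. Theorems 2 and 4 of Kaplan and Tichatschke establish this under a condition that requires $\sum h_i^{1/2}<\infty$, that is, $\alpha>2$.

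Two improvements are known. For smooth data the discretization error is $O(h^2)$ (cf. Still, 2001). The square root disappears if one works with squared distances (for summability criteria of this kind cf. Cominetti, 1997; Attouch *et al.*, 2018). Together these lead to $\sum h_i^2<\infty$, so we regard the range $\alpha>1/2$ as known.

For $\alpha\le1/2$ the errors are not summable, and we are not aware of an earlier analysis of (2), (3) in this range. The errors of successive grids can cancel, and whether they do depends on the arithmetic of the active points. Under the regularity Condition (R) below we obtain the following critical exponents. Here $\mu\in[2,\infty]$ bounds the irrationality exponents of the active points.

| Active points | Arbitrary $U^0$ | Polyhedral $U^0$ |
|---|---|---|
| unrestricted ($\mu=\infty$) | $1/2$ | $1/2$ |
| exponent at most $\mu$ | $\max\{\frac25,\frac12-\frac1{2\mu}\}$ | $\max\{\frac13,\frac12-\frac1{2\mu}\}$ |
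| $\mu=2$ (includes all algebraic and almost all real points) | $2/5$ | $1/3$ |

Section 2 proves convergence above these values and identifies the solutions that the grids select. Section 3 shows that none of the values can be lowered.

## 2. The Process on Slowly Refined Grids and Its Convergence

CONDITION (R). There are distinct points $t_1,\dots,t_m\in[0,1]$, $m\ge1$, numbers $\lambda_j>0$ and a point $\hat u\in\operatorname{int}U$ with the following properties.

(R1) $c=\sum_j\lambda_ja(t_j)$.

(R2) The function $\hat s=s(\hat u,\cdot)$ is nonnegative and vanishes exactly at the $t_j$. Moreover, $\hat s''(t_j)>0$ if $t_j\in(0,1)$, and $\hat s'(t_j)\ne0$ if $t_j\in\{0,1\}$.

(R3) The vectors $a(t_j)$, $1\le j\le m$, together with the vectors $a'(t_j)$, $t_j\in(0,1)$, are linearly independent.

We call the $t_j$ the active points. Under (R) the point $\hat u$ is optimal, and

$$J(u)-J^*=\sum_j\lambda_js(u,t_j),\qquad U^0=K_0\cap H, \tag{4}$$

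where $H$ is the affine subspace through $\hat u$ orthogonal to the vectors in (R3). By (R2), $U^0$ has the same dimension as $H$. In particular, the solution is not unique if $d>2m$.

The irrationality exponent of an irrational number $t$ is the supremum of all $\nu$ for which $|t-p/q|<q^{-\nu}$ has infinitely many solutions. It equals $1+\limsup\log q_{k+1}/\log q_k$, where $p_k/q_k$ are the convergents of $t$. For $2\le\mu\le\infty$, let $\mathcal P_\mu$ be the class of problems (1) satisfying (R) whose irrational active points have exponent at most $\mu$. Put

$$\alpha_\mu=\frac12-\frac1{2\mu},\qquad \alpha_\infty=\frac12 .$$

Let $B(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. Set $\bar B(t)=1/6$ for irrational $t$, and $\bar B(p/q)=(1-q^{-2})/6$ for reduced fractions. We use the affine functions

$$\Phi_n(u)=\frac12\sum_j\lambda_jB(nt_j)s_{tt}(u,t_j),\qquad \bar\Phi(u)=\frac12\sum_j\lambda_j\bar B(t_j)s_{tt}(u,t_j),$$

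their gradients $b_n$ and $\bar b$, and the set $U^*$ of maximizers of $\bar\Phi$ on $U^0$.

THEOREM 1. *Let problem* (1) *belong to $\mathcal P_\mu$, and let $\{u^i\}$ be generated by* (2), (3) *from any $u^0\in\mathbb R^d$.*

(i) *If $\alpha>\max\{2/5,\alpha_\mu\}$, then $\{u^i\}$ converges to a solution.*

(ii) *If $U^0$ is a polytope, the same holds for $\alpha>\max\{1/3,\alpha_\mu\}$.*

(iii) *If $1/3<\alpha\le1/2$, then $\rho(u^i,U^*)\to0$, whatever the value of $\mu$.*

Thus, in the range of (iii), the grids select the solutions that maximize a weighted curvature of the constraint at the active points.

The proof rests on four lemmas. The first two reduce (2) to a motion on $U^0$, and the other two average this motion. Constants $C$ may depend on the problem and on $\alpha,\omega$, but not on running indices or points.

LEMMA 1. *Assume* (R)*, let $n$ be large and put $h=1/n$.*

(a) *$J(v)-J^*\ge-h^2\Phi_n(v)-Ch^3$ for $v\in K^{(n)}$.*

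(b) *$\rho(v,U^0)^2\le C\max\{J(v)-J^*,h^2\}$ for $v\in K^{(n)}$.*

(c) *There is an affine map $R_n:U^0\to K^{(n)}$ such that $R_n-\mathrm{Id}$ has supremum norm and Lipschitz constant at most $Ch$, and*

$$J(R_np)-J^*\le-h^2\Phi_n(p)+Ch^3\qquad(p\in U^0).$$

*Proof.* (a) Let $t_j$ be interior and $\vartheta=\{nt_j\}$. Then $t_j-\vartheta h$ and $t_j+(1-\vartheta)h$ are grid points. Averaging their constraints with weights $1-\vartheta$ and $\vartheta$, we get from Taylor's formula

$$0\le s(v,t_j)+\tfrac12h^2B(nt_j)s_{tt}(v,t_j)+Ch^3 .$$

This also holds at the end points, which belong to the grid. Now use (4).

For (b) and (c) we need a way of restoring feasibility. Choose $A\ge1$ such that $U$ contains the ball of radius $1/A$ about $\hat u$, and let $A\delta\le1$. If

$$\rho(v,U)\le\delta\quad\text{and}\quad s(v,t)\ge-\delta\hat s(t)\ \text{ on a set } M\subset[0,1], \tag{5}$$

then $v+A\delta(\hat u-v)$ lies in $U$ and satisfies the constraints indexed by $M$.

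(b) Put $\eta=\max\{J(v)-J^*,h^2\}$. By compactness we may assume that $\eta$ is small. Linear interpolation gives $s(v,\cdot)\ge-C_0h^2$ on $[0,1]$, so $|s(v,t_j)|\le C\eta$ by (4).

For interior $t_j$, write on a fixed small interval $|r|\le2r_1$

$$0\le\phi(r):=s(v,t_j+r)+C_0h^2=\phi(0)+\phi'(0)r+r^2Q(r).$$

The functions $Q$ are uniformly bounded in $C^2$. Taking $r=\pm\sqrt\eta$ gives $|\phi'(0)|\le C\sqrt\eta$.

We claim that $Q\ge-C\sqrt\eta$ on $[-r_1,r_1]$. Let $r_0$ minimize $Q$ there. If $|r_0|=r_1$, the claim follows from $\phi(r_0)\ge0$. Otherwise $Q(r)\le Q(r_0)+C(r-r_0)^2$. The two roots of $r(r-r_0)=\sqrt\eta$ have opposite signs and lie in $[-2r_1,2r_1]$. The probability distribution on them with mean zero has second moment $\sqrt\eta$. Averaging $\phi$ over it gives $0\le Q(r_0)\sqrt\eta+C\eta$, as claimed.

At an active end point, say $t_j=0$, write instead $\phi(r)=\phi(0)+rQ(r)$. Then $Q(r)\ge-C\sqrt\eta$ for $r\ge\sqrt\eta$, and by Lipschitz continuity for all $r\ge0$.

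The projection $v'$ of $v$ onto $H$ satisfies $\|v'-v\|\le C\sqrt\eta$. Replacing $v$ by $v'$ changes each $Q$ by at most $C\sqrt\eta$. Hence (R2) gives $s(v',\cdot)\ge-C\sqrt\eta\,\hat s$ near the active points. The same holds elsewhere, since there $\hat s$ is bounded away from zero. Apply (5) to $v'$ with $M=[0,1]$ and $\delta=C\sqrt\eta$. The resulting point lies in $K_0\cap H=U^0$, within $C\sqrt\eta$ of $v$.

(c) Let $p\in U^0$. For interior $t_j$ write $s(p,t_j+r)=r^2Q_j(r)$, so that $Q_j\ge0$ and $Q_j(0)=\frac12s_{tt}(p,t_j)$. With $\vartheta=\{nt_j\}$ put

$$\ell_j(r)=(r+\vartheta h)(r-(1-\vartheta)h)-r^2=(2\vartheta-1)hr-B(nt_j)h^2 .$$

If $t_j+r$ is a grid point, the product is nonnegative and $|r|\ge B(nt_j)h$. Thus $\ell_j(r)\ge-\min\{r^2,2h|r|\}$ at grid points.

By (R3) there is a vector $w$ of least norm with

$$(a(t_j),w)=Q_j(0)\ell_j(0),\qquad (a'(t_j),w)=Q_j(0)\ell_j'(0)$$

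at interior active points, and $(a(t_j),w)=0$ at active end points. It depends affinely on $p$, with norm and Lipschitz constant $O(h)$. By (4), $J(p+w)-J^*=-h^2\Phi_n(p)$.

Since $0\le Q_j(0)\le Q_j(r)+C|r|$, at grid points near an interior $t_j$ we have

$$s(p+w,t_j+r)\ge r^2Q_j(r)+Q_j(0)\ell_j(r)-Chr^2\ge-C'hr^2 .$$

Near an active end point $s(p+w,t)\ge-Ch|t-t_j|$, and elsewhere $s(p+w,t)\ge-Ch$. So $p+w$ satisfies (5) on the grid with $\delta=Ch$ independent of $p$. The map $R_np=p+w+A\delta(\hat u-p-w)$ has the stated properties. ■

We introduce the slow time $\theta_i=\frac12\sum_{l\le i}h_l^2$ and put $b(\theta)=b_{n_i}$ on $(\theta_{i-1},\theta_i]$. A *trajectory* is a Lipschitz curve $z$ in $U^0$ such that, for almost every $\theta$,

$$(\dot z-b,\ p-z)\ge0\qquad\text{for all }p\in U^0 . \tag{6}$$

Each starting time and starting point in $U^0$ determine a unique trajectory, and $\|\dot z\|\le\|b\|$. This is the existence theorem for evolution equations with a maximal monotone operator (Brézis, 1973, Théorème 3.1), applied on each interval where $b$ is constant.

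LEMMA 2. *Assume* (R)*, and let $n_i$ be any nondecreasing sequence with $n_i\asymp i^\alpha$. Then $\rho(u^i,U^0)\le Ch_i$ for $i\ge1$. If $z$ starts at time $\theta_l$, $l\ge1$, from the projection of $u^l$ onto $U^0$, then for all $k\ge l$*

$$\|u^k-z(\theta_k)\|^2\le C\Big(h_l+\sum_{l<i\le k}h_i^3\Big). \tag{7}$$

*Proof.* By compactness it suffices to consider large indices. Write $n=n_i$, $h=h_i$ and $\rho_i=\rho(u^i,U^0)$. The optimality condition for (2) gives, for $v\in K^{(n)}$,

$$\|u^i-v\|^2-\|u^{i-1}-v\|^2\le2(u^i-u^{i-1},u^i-v)\le J(v)-J(u^i). \tag{8}$$

Take $v=R_np$, where $p$ is the projection of $u^{i-1}$ onto $U^0$. By Lemma 1 the right side is at most $Ch^2-c_0\rho_i^2$ with $c_0>0$. Therefore

$$(1+c_0)\rho_i^2\le\rho_{i-1}^2+Ch(\rho_i+\rho_{i-1}+h).$$

It follows that $\rho_i^2\le\beta\rho_{i-1}^2+Ch_i^2$ with a fixed $\beta<1$. As $h_i\asymp i^{-\alpha}$, we obtain $\rho_i\le Ch_i$.

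Now let $z$ be any trajectory and $z^i=z(\theta_i)$. From (8) and Lemma 1(a), (c),

$$2(u^i-u^{i-1},u^i-R_nz^i)\le h^2(b_n,u^i-z^i)+Ch^3 .$$

Integrate (6) over $(\theta_{i-1},\theta_i)$, taking for $p$ the projection of $u^i$. Since $z-p=z^i-u^i+O(h)$ on this interval,

$$2(z^i-z^{i-1},z^i-u^i)\le h^2(b_n,z^i-u^i)+Ch^3 .$$

Replacing $z^i,z^{i-1}$ on the left by their images under $R_n$ costs $O(h^3)$. Adding the two inequalities then yields

$$\|u^i-R_nz^i\|^2\le\|u^{i-1}-R_nz^{i-1}\|^2+Ch^3 .$$

Suppose first that $n_{l+1}=\dots=n_k=n$, and put $\tau=\theta_k-\theta_l$. Summation gives

$$\|u^k-R_nz^k\|^2\le\|u^l-R_nz^l\|^2+Ch\tau . \tag{9}$$

Applied to the trajectory starting from the projection of $u^l$, this shows that $\|u^k-u^l\|\le C(h+\tau)$. For an arbitrary trajectory we use

$$\|u-R_nz\|^2=\|u-z\|^2-2(u-z,R_nz-z)+O(h^2).$$

Between the indices $l$ and $k$ the scalar product changes by at most $Ch(h+\tau)$. Hence (9) becomes

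$$\|u^k-z^k\|^2\le\|u^l-z^l\|^2+Ch(h+\tau).$$

For general $l<k$, add these estimates over the successive grids. Since $\sum_{n\ge n_l}n^{-2}\le2h_l$, we get (7). ■

LEMMA 3. *For a problem in $\mathcal P_\mu$, let $D(L)$ be the supremum of $\|\sum(b_n-\bar b)\|$ over all sums of at most $L$ consecutive terms. Then $D(L)=o(L)$. If $\mu<\infty$, then $D(L)=O(L^\kappa)$ for every $\kappa>\max\{0,\frac{\mu-3}{\mu-1}\}$.*

*Proof.* It suffices to treat the sums of $B(nt)-\bar B(t)$ for one active point $t$. The function $1/6-B$ is the second periodic Bernoulli function, and $B$ is 1-Lipschitz. The multiplication formula for Bernoulli functions therefore gives, for coprime $p,q$ and real $x$,

$$\Big|\sum_{r=0}^{q-1}\big(B(x+rt)-\tfrac16\big)-\frac{B(qx)-\frac16}{q}\Big|\le q^2\Big|t-\frac pq\Big| . \tag{10}$$

For rational $t$ this shows that $B(nt)-\bar B(t)$ is periodic with mean zero, so its sums are bounded.

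For irrational $t$ we have $|t-p_k/q_k|\le1/(q_kq_{k+1})$. By (10), a block of $q_k$ consecutive terms has sum at most $1/q_k+q_k/q_{k+1}\le2$ in absolute value. Any sum of at most $L$ terms is thus bounded by $2L/q_k+q_k$, for every $k$. This proves the first assertion.

Let $\nu>\max\{\mu,3\}$, so that $q_{k+1}\le Cq_k^{\nu-1}$. In a sum of length $L$ with $q_k\le L<q_{k+1}$, the complete blocks of length $q_k$ contribute at most

$$L/q_k^2+1\le CL^{(\nu-3)/(\nu-1)}.$$

Fewer than $q_k$ terms remain, and we repeat the argument with them. This stops after $O(\log L)$ rounds. It remains to take $\nu$ close to $\max\{\mu,3\}$. ■

Put $\xi=b-\bar b$ and $f(p)=\max_{U^0}\bar\Phi-\bar\Phi(p)$. Then $f\ge0$ on $U^0$, its zero set there is $U^*$, and (6) reads

$$\frac12\frac d{d\theta}\|z-p\|^2\le f(p)-f(z)+(\xi,z-p)\qquad(p\in U^0). \tag{11}$$

LEMMA 4. *Let $z$ be a trajectory on a bounded interval $G$, and let $\kappa>1/2$ and $0<\varepsilon\le1$. Suppose that $\|\int_I\xi\|\le\varepsilon(|I|/|G|)^\kappa$ for all intervals $I\subset G$. Then*

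$$\Big|\int_{G'}(\xi,z-p)\,d\theta\Big|\le C\varepsilon$$

*for every interval $G'\subset G$ and every $p\in U^0$. Here $C$ depends only on $\kappa$ and $\Delta=\operatorname{diam}U^0$.*

*Proof.* The hypothesis passes to subintervals, so we may assume $G'=G$. Rescale time so that $G=[0,1]$. This multiplies $f$ and $\xi$ by $|G|$ and preserves (11) and the hypothesis. Extend $\xi$ by zero and $z$ by its end values to the real line. Define

$$E(x,\delta)=\int_x^{x+\delta}(\xi(\theta),z(\theta)-z(x))\,d\theta,\qquad F=\int_0^1f(z)\,d\theta,$$

$$W(\delta)=\frac1\delta\int_{\mathbb R}|E(x,\delta)|\,dx,\qquad Y(\delta)=\frac1\delta\int_{\mathbb R}\|z(x+\delta)-z(x)\|^2dx .$$

Since $z$ is Lipschitz and $\xi$ is bounded, $W(\delta)\to0$ as $\delta\to0$. Thus $W^*=\sup_{j\ge-1}W(2^{-j})$ is finite.

For $x\in[-1,0]$ we have $E(x,2)=E(0,1)$. Hence $|E(0,1)|\le2W^*$ and

$$\Big|\int_0^1(\xi,z-p)\,d\theta\Big|\le2W^*+\varepsilon\Delta\qquad(p\in U^0). \tag{12}$$

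Integrating (11) with $p\in U^*$ now gives $F\le\Delta^2/2+2W^*+\Delta$.

Let $\delta\le1$. If $[x,x+\delta]\subset[0,1]$, then (11) with $p=z(x)$ gives

$$\|z(x+\delta)-z(x)\|^2\le2\delta f(z(x))+2E(x,\delta).$$

The other $x$ with a nonzero increment form a set of measure at most $2\delta$. Consequently $Y(\delta)\le2\Delta^2+2F+2W(\delta)$, and $Y(2^{-j})\le C(1+W^*)$ for $j\ge0$.

Finally,

$$E(x,2\delta)=E(x,\delta)+E(x+\delta,\delta)+\Big(\int_{x+\delta}^{x+2\delta}\xi,\ z(x+\delta)-z(x)\Big).$$

The last term vanishes for $x$ outside an interval of length 2. By the Cauchy–Schwarz inequality,

$$W(2\delta)\le W(\delta)+\varepsilon\delta^{\kappa-1/2}Y(\delta)^{1/2}.$$

Summing over $\delta=2^{-j}$ gives $W^*\le C\varepsilon(1+W^*)^{1/2}$. Thus $W^*\le C\varepsilon$, and (12) finishes the proof. ■

We call the time interval during which the grid with $n$ cells is used *level $n$*. Under (3) it consists of $(n/\omega)^{1/\alpha}-((n-1)/\omega)^{1/\alpha}+O(1)$ steps. For $\alpha\le1/2$ its length is therefore

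$$\tau_n=\bar\tau\,n^{-\gamma}\big(1+O(1/n)\big),\qquad\gamma=3-1/\alpha, \tag{13}$$

with a constant $\bar\tau>0$.

*Proof of Theorem 1.* In all three parts $\alpha>1/3$. The right side of (7) therefore tends to zero as $l\to\infty$, uniformly in $k$. So it suffices to prove the assertions for trajectories with arbitrary starting data.

If $\alpha>1/2$, the total time is finite and every trajectory converges. Assume from now on that $1/3<\alpha\le1/2$, so that $0<\gamma\le1$ and $\theta_i\to\infty$.

Let $G_N$ be the union of the levels $N<n\le2N$. Consider an interval $I$ that either lies in $G_N$, or begins in level $N$ and has length at most 1. By (13), it contains at most $CN^\gamma|I|$ complete levels. The incomplete levels and the remainders in (13) contribute $O(N^{-\gamma})$ to $\int_I\xi$. Abel summation gives

$$\Big\|\int_I\xi\Big\|\le CN^{-\gamma}\big(1+D(CN^\gamma|I|)\big). \tag{14}$$

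*Part* (iii). By (14) and Lemma 3, $\int_I\xi\to0$ uniformly over intervals of length at most 1 moving to infinity. Put $\psi(\theta)=\frac12\rho(z(\theta),U^*)^2$. Integrate (11) over $[\theta,\theta+1]$, with $p$ the projection of $z(\theta)$ onto $U^*$, and integrate the last term by parts. This gives

$$\psi(\theta+1)\le\psi(\theta)-\int_\theta^{\theta+1}f(z)+o(1).$$

Let $\varepsilon>0$. Since $U^0$ is compact and $z$ is Lipschitz, the integral is at least some $c_\varepsilon>0$ whenever $\psi(\theta+1)\ge\varepsilon$. So for large $\theta$,

$$\psi(\theta+1)\le\max\{\varepsilon,\ \psi(\theta)-c_\varepsilon/2\}.$$

As $\psi$ is bounded, it tends to zero.

*Part* (i). Here $\mu<\infty$, because $\alpha_\mu<\alpha\le1/2$. The inequality $\alpha>\alpha_\mu$ means $\gamma>\frac{\mu-3}{\mu-1}$, and $\alpha>2/5$ means $\gamma>1/2$. Choose $\kappa\in(1/2,\gamma)$ admissible in Lemma 3.

For $I\subset G_N$ use (14) if $N^\gamma|I|\ge1$, and the boundedness of $\xi$ otherwise. Since $|G_N|\le CN^{1-\gamma}$,

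$$\Big\|\int_I\xi\Big\|\le CN^{-\gamma}(N^\gamma|I|)^\kappa\le CN^{\kappa-\gamma}\big(|I|/|G_N|\big)^\kappa . \tag{15}$$

Apply Lemma 4 on $G_N$ for large $N=2^j$ and sum over $j$. It follows that $\int^\infty(\xi,z-p)\,d\theta$ converges for every $p\in U^0$. By (11), $\|z-p\|$ then has a limit for every $p\in U^*$. By (iii), $z$ has a cluster point in $U^*$, and so it converges to that point.

*Part* (ii). Estimate (15) still holds with some $\kappa\in(0,\gamma)$. Hence $\int^\infty\xi$ converges. Put

$$y(\theta)=z(\theta)+\int_\theta^\infty\xi,\qquad g=b-\dot z .$$

Then $\dot y=\bar b-g$, and $g$ is an outer normal to $U^0$ at $z$. Let $\Pi$ be the orthogonal projector onto the span of $U^*-U^*$. Since $\bar\Phi$ is constant on $U^*$, we have $\Pi\dot y=-\Pi g$. Choose $p_0$ and $r>0$ such that $U^*$ contains the ball of radius $2r$ about $p_0$ in its affine hull.

For large $\theta$, the smallest face of $U^0$ containing $z(\theta)$ contains a point $z'\in U^*$ with $\|z'-y(\theta)\|\le r$. Indeed, suppose this fails along a sequence of times tending to infinity. We can pass to a subsequence on which the face is fixed and $z$ converges. By (iii) the limit would be such a point $z'$, a contradiction.

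The vector $g$ is normal to $U^0$ at every point of this face, in particular at $z'$. Testing with the points of the ball gives $(\Pi g,z'-p_0)\ge2r\|\Pi g\|$. Therefore

$$\frac12\frac d{d\theta}\|\Pi(y-p_0)\|^2=-(\Pi g,y-p_0)\le-r\|\Pi\dot y\| .$$

So $\Pi y$ has finite length, and $\Pi z$ converges. By (iii), $(\mathrm{Id}-\Pi)(z-p_0)\to0$. ■

REMARK 1. Almost every real number has irrationality exponent 2, and so does every algebraic irrational (Roth, 1955). Suppose that (R) holds, $c$ is algebraic, and $a$ is a polynomial with algebraic coefficients. Regard (R1) as a polynomial system for the $\lambda_j$ and the interior $t_j$. By (R3) its Jacobian has full column rank, so this solution is isolated even over $\mathbb C$, hence algebraic. Such problems therefore belong to $\mathcal P_2$.

REMARK 2. The stopping criterion of Kaplan and Tichatschke permits an error of norm $\varepsilon_i/2$ in step $i$. Theorem 1 remains true if $\sum\varepsilon_i<\infty$. Indeed, its proof applies to the exact process restarted at any index $l$. By nonexpansiveness, the inexact iterates stay within $\sum_{i>l}\varepsilon_i/2$ of that process.

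REMARK 3. Selection of solutions by a slowly vanishing term is known from hierarchical minimization (cf. Cabot, 2005; Attouch *et al.*, 2018). There a fixed secondary functional is added on purpose. Here it is produced by the grids and emerges only after averaging.

The condition $\alpha>2/5$ means $\sum\tau_n^2<\infty$, which is the usual step size condition for incremental methods (Nedić and Bertsekas, 2001). The block decomposition in Lemma 3 goes back to Ostrowski (1922), and the dyadic argument in Lemma 4 is modelled on Young (1936). The proof of (ii) adapts the classical length estimate obtained from an interior ball (cf. Brézis, 1973).

## 3. Application to Polynomial SIP: Sharpness of the Exponents

THEOREM 2. (a) *Let $2\le\mu\le\infty$ and $0<\alpha\le\max\{1/3,\alpha_\mu\}$. There is a problem in $\mathcal P_\mu$ for which* (2), (3) *diverges for every $u^0$ and every $\omega$. In it, $U=[-1,1]^5$, $s$ is a polynomial, and $U^0$ is a segment.*

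(b) *There is a single problem in $\mathcal P_2$ for which* (2), (3) *diverges for every $\alpha\in(1/3,2/5)$, every $u^0$ and every $\omega$. In it, $U\subset\mathbb R^7$ is not polyhedral, $s$ is a polynomial, and the active points are $1/2$ and $1/4$.*

All examples come from one construction. Let $X\subset\mathbb R^e$ be compact and convex with nonempty interior. Let $t_1\ne t_2$ lie in $(0,1)$, and let $v_1,v_2\in\mathbb R^e$. Choose the affine function $P:\mathbb R\to\mathbb R^e$ with $(t_1-t_2)^2P(t_j)=v_j$. Choose $\Lambda$ such that $\Lambda+(P(t),x)>0$ on $[0,1]\times X$. For $u=(x,y)\in U=X\times[-1,1]^4$ put

$$s(u,t)=\sum_{l=0}^3y_lt^l+(t-t_1)^2(t-t_2)^2\big(\Lambda+(P(t),x)\big),\qquad J(u)=s(u,t_1)+s(u,t_2).$$

Conditions (R1) and (R2) hold with $\lambda_1=\lambda_2=1$ and $\hat u=(\hat x,0)$, $\hat x\in\operatorname{int}X$. Cubic Hermite interpolation gives (R3) and $U^0=X\times\{0\}$.

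We identify $U^0$ with $X$ and write $x(\theta)$ for trajectories. Only the $x$-component of $b_n$ enters (6), and we denote it by the same symbol:

$$b_n=B(nt_1)v_1+B(nt_2)v_2 .$$

In the first two examples $X=[-1,1]$, $v_1=1$ and $v_2=-1$.

LEMMA 5. *Let $X=[-1,1]$, and let $n_i$ be as in Lemma 2. Suppose that for each of the two signs there are $\delta>0$ and a sequence of pairs $l<k$ with*

$$l\to\infty,\qquad\sum_{l<i\le k}h_i^3\to0,\qquad\pm\int_{\theta_l}^{\theta_k}b\,d\theta\ge\delta .$$

*Then $\{u^i\}$ diverges for every $u^0$.*

*Proof.* By Lemma 2 a limit would have the form $(x^*,0)$. Suppose $x^*<1$ and take the pairs with the plus sign. By (7), the trajectory started from the projection of $u^l$ is uniformly close to $x^*$ on $[\theta_l,\theta_k]$. It stays below 1, so (6) gives $\dot x\ge b$. Then $x(\theta_k)-x(\theta_l)\ge\delta$, a contradiction. If $x^*=1$, use the minus sign. ■

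EXAMPLE 1 ($\alpha\le1/3$). Take $t_1=1/5$ and $t_2=2/5$. Then $b_n=-2/25$ for $n\equiv\pm1\pmod5$, and $b_n=2/25$ for $n\equiv\pm2\pmod5$.

By (13), $\liminf\tau_n>0$. Inside levels of either kind we can therefore choose intervals $[\theta_l,\theta_k]$ whose lengths tend to a fixed positive number. On them $\sum h_i^3=O(1/n)$, and Lemma 5 gives divergence.

EXAMPLE 2 ($1/3<\alpha\le\alpha_\mu$). We take $t_2=t_1+1/2$ with $t_1\in(0,1/2)$. If $p/q$ is reduced, then $p/q+1/2$ has reduced denominator $2q$ for odd $q$, and $q/2$ for $q\equiv2\pmod4$. For $t_1=p/q$, the sequence $b_n$ is thus periodic with mean

$$m(q)=-\frac1{8q^2}\quad(q\text{ odd}),\qquad m(q)=\frac1{2q^2}\quad(q\equiv2\bmod4).$$

We choose $t_1$ very close to fractions of both kinds.

First let $\alpha<1/2$ and put $\nu=1/(1-2\alpha)$. Then $3<\nu\le\mu$ and $(\nu-1)(1-\gamma)=2$. Define $t_1\in(1/3,1/2)$ as the continued fraction whose denominators are

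$$q_0=1,\qquad q_1=2,\qquad q_{k+1}=4\lceil q_k^{\nu-2}\rceil q_k+q_{k-1}.$$

Both $t_1$ and $t_2$ have irrationality exponent $\nu$. The $q_k$ are alternately congruent to 1 and 2 modulo 4, and $|t_1-p_k/q_k|\le q_k^{-\nu}$.

Fix a small $\varepsilon>0$. For $q=q_k$, let $N$ be a multiple of $2q$ with $N\sim\varepsilon q^{\nu-1}$ as $k\to\infty$. Each $t_j$ is within $q^{-\nu}$ of a reduced fraction with denominator $\tilde q\in\{q,2q,q/2\}$, as described above.

Split $0\le n<N$ into blocks of length $\tilde q$, and apply (10) with $x=nt_j$ at the start of each block. The number $\tilde qx$ is within $2Nq^{1-\nu}=O(\varepsilon)$ of an integer, so $B(\tilde qx)=O(\varepsilon)$. Hence

$$\frac1N\sum_{n<N}B(nt_j)=\frac16-\frac1{6\tilde q^2}+O(\varepsilon q^{-2}+q^{1-\nu}),$$

with absolute constants. Subtraction gives $N^{-1}\sum_{n<N}b_n=m(q)+O(\varepsilon q^{-2}+q^{1-\nu})$. Since $\nu>3$ and $N^{1-\gamma}q^{-2}\to\varepsilon^{1-\gamma}$, for small $\varepsilon$ we obtain

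$$\liminf_{N\to\infty}N^{-\gamma}\sum_{n<N}b_n<0<\limsup_{N\to\infty}N^{-\gamma}\sum_{n<N}b_n . \tag{16}$$

Suppose the hypothesis of Lemma 5 fails for the plus sign. We have $\sum h_i^3<\infty$, and the remainders in (13) are summable. So for every $\delta>0$ all sufficiently late consecutive sums of $n^{-\gamma}b_n$ are at most $\delta$. Abel summation with the increasing weights $n^\gamma$ gives

$$\sum_{n<N}b_n\le C_\delta+\delta N^\gamma,$$

which contradicts (16). The minus sign is treated in the same way. Lemma 5 gives divergence.

Now let $\alpha=1/2$, so that $\mu=\infty$ and $\gamma=1$. The sums $S_N(t_1)=\sum_{n\le N}b_n/n$ are continuous in $t_1$. They tend to $-\infty$ at reduced fractions with odd denominator, and to $+\infty$ at those with denominator $\equiv2\pmod4$. Both sets of fractions are dense. Hence, for every integer $L$, the set

$$\{t_1:\ \inf_NS_N(t_1)<-L,\ \ \sup_NS_N(t_1)>L\}$$

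is open and dense in $(0,1/2)$. By Baire's theorem some $t_1$ lies in all these sets. For this $t_1$, (13) and Lemma 5 again give divergence.

Examples 1 and 2 prove Theorem 2(a).

The last example uses a body with infinitely many facets of alternating slope. A device of this kind was used by Cominetti *et al.* (2019) for under-relaxed cyclic projections, where each step size may be held for as long as desired. Here the durations $\tau_n$ are prescribed, and the drift along the facets has to be estimated.

EXAMPLE 3 ($1/3<\alpha<2/5$). Now $0<\gamma<1/2$. Take $t_1=1/2$, $t_2=1/4$, $v_1=(0,-11,-5)$ and $v_2=(0,4,-4)$. Then

$$b_n=\begin{cases}(0,-2,-2),&n\text{ odd},\\ (0,1,-1),&n\equiv2\pmod4,\\ 0,&n\equiv0\pmod4.\end{cases}$$

Put $r_k=2^{-k^2}$, $\delta_k=2^{-k}r_k$ and

$$\ell_k(x)=2^{-k}\big(x_2-r_k(2+(-1)^kx_1)\big),$$

$$X=\{x\in[-1,1]\times[0,1]^2:\ x_3\ge\ell_k(x)\ \text{ for all }k\ge1\}.$$

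Since $\ell_k\le2^{-k}x_2$, the set $X$ contains every point of the box with $x_3\ge x_2/2$. We show that along every trajectory $x_1$ takes both values $\pm1$ at arbitrarily late times.

Call a direction $w$ feasible at $x$ if $x+\varepsilon w\in X$ for small $\varepsilon>0$. For such directions, (6) gives

$$(\dot x,w)\ge(b,w). \tag{17}$$

*Step 1: return to the edge $x_2=x_3=0$.* Let $\varrho=(x_2^2+x_3^2)^{1/2}$. The direction $(0,-x_2,-x_3)$ is always feasible. By (17), wherever $\varrho>0$ we have $\dot\varrho\le-2$ on odd levels and $\dot\varrho\le1$ on even levels.

Since $\tau_{n+1}/\tau_n\to1$ and $\sum\tau_n=\infty$, every sufficiently late even level starts with $\varrho=0$. Also $\varrho\le2\tau_n<1$ throughout every late level $n$. We consider only such levels.

*Step 2: excursion on a level $n\equiv2\pmod4$.* Let $\vartheta\in[0,\tau_n]$ be the time since the start of the level. Wherever $x_3>x_2/2$, the direction $(0,\frac12,-1)$ is feasible, and (17) shows that $x_3-x_2/2$ decreases. Hence $x_3\le x_2/2$ on the whole level.

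The direction $(0,2,1)$ is feasible throughout, so $2\dot x_2+\dot x_3\ge1$. Together with $\varrho\le\vartheta$, this gives

$$x_2\ge2\vartheta/5,\qquad x_3\le\vartheta/2 . \tag{18}$$

*Step 3: drift along the edge.* Let $k$ be large and $\sigma=(-1)^k$. By (13) there is a multiple $N$ of 4 with $N\asymp r_k^{-1/\gamma}$ and

$$40r_k\le\tau_n\le100r_k\qquad(N<n\le2N).$$

Suppose that $\sigma x_1<1$ throughout these levels. On them $x_2\le200r_k<r_{k-1}$, so the constraints with index $j<k$ are inactive.

When $x_1$ moves at unit speed in direction $\sigma$, the function $\ell_k$ decreases at rate $\delta_k$. Each $\ell_j$ with $j>k$ increases at rate at most $\delta_{k+1}$. Thus $(\sigma,0,\delta_{k+1})$ is feasible. As $\|\dot x\|\le3$, (17) gives

$$\sigma\dot x_1\ge-5\delta_{k+1}. \tag{19}$$

On the second half of a level $n\equiv2\pmod4$ there is a better bound. By (18), $x_2\ge\tau_n/5\ge8r_k$ there. Hence

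$$x_3\ge\ell_k\ge\tfrac58\,2^{-k}x_2>2^{-k-1}x_2\ge\max\{0,\ \sup_{j>k}\ell_j\}.$$

So $(\sigma,0,-\delta_k)$ is feasible, and (17) gives $\sigma\dot x_1\ge\delta_k(1+\dot x_3)$. At the middle of the level $x_3\le\tau_n/4$ by (18), and $x_3$ remains nonnegative. Therefore $\sigma x_1$ gains at least $\delta_k\tau_n/4\ge10\delta_kr_k$ on this half level.

There are $N/4$ such half levels. Using (19) for the remaining time, we find that the total gain is at least

$$Nr_k\big(\tfrac52\delta_k-500\delta_{k+1}\big)\ge Nr_k\delta_k\asymp2^{-k}\,2^{(1/\gamma-2)k^2}.$$

This tends to infinity with $k$, because $\gamma<1/2$. That is impossible, since $|x_1|\le1$.

So for every large $k$, the coordinate $x_1$ reaches $(-1)^k$ on the corresponding levels. By (7), both $((1,0,0),0)$ and $((-1,0,0),0)$ are cluster points of $\{u^i\}$. This proves Theorem 2(b). ■

REMARK 4. The gain below $\alpha=1/2$ is lost if the grids are refined by bisection. Round $n_i$ in (3) up to a power of 2. For $\alpha\le1/2$, the levels $n=2^k$ then have lengths bounded away from zero for large $k$. In Example 1 the numbers $b_{2^k}$ alternate between $-2/25$ and $2/25$, so Lemma 5 gives divergence. For this problem and $1/3<\alpha\le1/2$, the process thus converges on the grids (3) but diverges on nested grids that are at least as fine at every step.

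REMARK 5. For polyhedral solution sets, Theorems 1 and 2 decide for every pair $(\alpha,\mu)$ whether convergence holds throughout the class. For general solution sets they leave open only the boundary case $\alpha=2/5$ with $\mu<5$. No claim is made about programs violating (R), index sets of higher dimension, or the finite element part of Kaplan and Tichatschke (1993).
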